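# How many levels of the dense moment hierarchy does ideal-sparsity save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For completely positive tensor decomposition, the ideal-sparse moment relaxation is at least as tight as the dense relaxation of the same level. In this paper, we ask how many further levels the dense hierarchy needs to catch up. The answer is always $0$, $1$ or $\infty$. It is governed by the largest number $\kappa$ of vertices shared by two maximal cliques of the support multi-hypergraph. If $\kappa=0$, no further level is needed. If $\kappa=1$, exactly one is needed on the simplex, whereas no finite number suffices on the sphere. If $\kappa\ge2$, no finite number suffices in either case. For tensors of order at least three, the first ideal-sparse level then rejects tensors that pass any prescribed dense relaxation, whatever valid polynomial constraints are added to it. Finally, finite convergence always passes from the ideal-sparse hierarchy to the dense one if and only if the number of levels saved is finite.

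**Key words.** Completely positive tensor, moment hierarchy, ideal-sparsity, maximal clique, sum of squares

**MSC codes.** 15A69, 44A60, 90C22, 14P10

## 1. Introduction

Fix integers $m\ge2$ and $n\ge 1$. A symmetric tensor $\mathcal A\in S^m(\mathbb R^n)$ is called completely positive when
$$\mathcal A=\mathbf v_1^{\otimes m}+\cdots+\mathbf v_R^{\otimes m}$$
for some nonnegative vectors $\mathbf v_1,\dots,\mathbf v_R$. The positions of its nonzero entries are the edges of its support multi-hypergraph $G$, and each $\mathbf v_r$ is supported on a clique of $G$.

Complete positivity can be tested by a hierarchy of semidefinite relaxations of a truncated moment problem. Fan and Zhou [3], building on Nie [7], normalized the vectors to lie on the sphere. Nie et al. [8] worked on the simplex. These hierarchies use one moment sequence in all the variables, and are called dense.

Korda et al. [6] introduced ideal-sparse relaxations, which use one moment sequence for each maximal clique of a graph. They proved that these are at least as tight as the dense relaxations, and gave matrices with a large separation at the first level. Huang and Bai [5] extended the method to tensors and multi-hypergraphs. They also showed that finite convergence passes from the dense hierarchy to the ideal-sparse one.

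These results leave open whether ideal-sparsity yields anything that a higher dense level would not. We settle this for every support multi-hypergraph (Theorem 2.2). The answer depends on the overlap of the maximal cliques, and not on their number or size. When two maximal cliques share two vertices, redundant constraints cannot close the gap (Theorem 4.4). We also determine when the converse of the finite convergence result of [5] holds (Theorem 5.1).

The dual question is whether certificates on the components of a reducible variety can be glued. Plaumann [9] classified the reducible curves on which all nonnegative polynomials are sums of squares, and glued sums of squares at a single transversal intersection point [9, Proposition 2.2]. One step of Theorem 3.2 is a dual form of that gluing. Here, however, the cliques may form cycles, and we need the exact degree. Blekherman, Sinn and Velasco [1] determined when nonnegative quadratic forms on reduced projective schemes are sums of squares. This concerns one fixed degree, whereas our lower bounds concern all levels. The rescaling in section 4 follows the idea behind Scheiderer's theorem on the non-existence of degree bounds [11]. We apply it to forms that have certificates of the lowest possible degree on every clique, so the obstruction comes from gluing alone.

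Section 2 defines the relaxations and states the classification. Sections 3 and 4 prove it for $\kappa\le1$ and $\kappa\ge2$, respectively. Section 5 treats finite convergence, and section 6 lists open questions.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for the unit vectors, and $\mathbf e$ for their sum. For $U\subseteq[n]$, let $\mathbf x(U)=(x_i)_{i\in U}$, and let $\mathbb R^U\subseteq\mathbb R^n$ be the corresponding coordinate subspace. The polynomial $f|_U$ is obtained from $f$ by setting the other variables to zero.

The space of polynomials of degree at most $d$ is $\mathbb R[\mathbf x]_d$. A truncated multisequence (tms) of degree $d$ is regarded as a linear functional $\mathbf z$ on this space, and $\mathbf z|_{d'}$ is its restriction to degree $d'$. For $d\ge m$, let $\pi(\mathbf z)$ be the tensor with entries $\mathbf z(x_{i_1}\cdots x_{i_m})$.

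We use two elementary facts without comment. A sum of squares (SOS) has zero gradient at its real zeros. A polynomial that vanishes on a nonempty open subset of an affine space, or of a sphere of positive dimension, vanishes on all of it.

### 2.2. Dense and ideal-sparse moment relaxations

Let $G$ be the support multi-hypergraph of a completely positive tensor in $S^m(\mathbb R^n)$ with positive diagonal entries. A set $J\subseteq[n]$ is a *clique* if every multiset of $m$ elements of $J$ is an edge. By complete positivity, a multiset of size $m$ is an edge exactly when its underlying set is a clique. Let $V_1,\dots,V_p$ be the maximal cliques. Let $I_G$ be the span of the monomials whose support is not a clique.

We treat two normalizations,
$$h=\mathbf x^T\mathbf x-1\quad\text{(the sphere)},\qquad h=\mathbf e^T\mathbf x-1\quad\text{(the simplex)},$$
and put
$$K=\{\mathbf x\ge0:\ h(\mathbf x)=0,\ \operatorname{Supp}(\mathbf x)\text{ is a clique}\}.$$
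For $U\subseteq[n]$, let $Q_t(U)$ consist of the polynomials in $\mathbf x(U)$ of the form
$$\sigma_0+\sum_{j\in U}x_j\sigma_j+q\,h|_U,$$
where $\sigma_0$ and the $\sigma_j$ are SOS and every term has degree at most $2t$. Its dual cone is $Q_t(U)^*$. The dense and ideal-sparse cones of level $t$ are
$$\Omega_t=\{\mathbf z\in Q_t([n])^*:\ \mathbf z=0\text{ on }I_G\cap\mathbb R[\mathbf x]_{2t}\},$$
$$\Omega_t^{isp}=\Big\{f\mapsto\sum_{k=1}^p\mathbf z_k(f|_{V_k}):\ \mathbf z_k\in Q_t(V_k)^*\Big\}.$$

Let $\mathcal A$ have support $G$, let $F$ be a polynomial, and let $2t\ge\max\{m,\deg F\}$. The two relaxations are
$$\xi_t=\inf\{\mathbf z(F):\mathbf z\in\Omega_t,\ \pi(\mathbf z)=\mathcal A\},\qquad
\xi_t^{isp}=\inf\{\mathbf z(F):\mathbf z\in\Omega_t^{isp},\ \pi(\mathbf z)=\mathcal A\}.$$
Let $val$ be the same infimum over moment sequences of measures on $K$. Since $\Omega_t^{isp}\subseteq\Omega_t$, we have $\xi_t\le\xi_t^{isp}\le val$ [5, 6].

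On the sphere, $\xi_t^{isp}$ is the relaxation of [5]. Our dense relaxation includes the ideal constraints, as in [6]. The one in [3, 5] omits them and is weaker, so all our negative results apply to it as well.

We need two classical theorems.

* **Hilbert [4].** Every nonnegative ternary quartic form is SOS.
* **Putinar [10].** A polynomial in $\mathbf x(U)$ that is positive on $\{\mathbf x(U)\ge0,\ h|_U=0\}$ lies in $Q_t(U)$ for all large $t$. The Archimedean hypothesis is clear on the sphere. For the simplex, see the proof of [8, Theorem 3.6].

### 2.3. The level gap

**Definition 2.1.** The *overlap* of $G$ is $\kappa(G)=\max_{k\ne l}|V_k\cap V_l|$, with $\kappa(G)=0$ if $p=1$. The *level gap* $\delta_t(G)$ is the least integer $\ell\ge0$ such that
$$\mathbf z|_{2t}\in\Omega_t^{isp}\quad\text{for all }\mathbf z\in\Omega_{t+\ell}.$$
It is $\infty$ if there is no such integer.

If $\delta_t(G)=\ell<\infty$, then $\xi_t\le\xi_t^{isp}\le\xi_{t+\ell}$ for all $\mathcal A$ and $F$.

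**Theorem 2.2 (Classification).** *For all $m\ge2$ and $t\ge2$, the level gap $\delta_t(G)$ is given by the following table.*

| | $\kappa(G)=0$ | $\kappa(G)=1$ | $\kappa(G)\ge2$ |
|---|:-:|:-:|:-:|
| simplex | $0$ | $1$ | $\infty$ |
| sphere | $0$ | $\infty$ | $\infty$ |

**Example 2.3.** The maximal cliques of seven test tensors ex1–ex7 are listed in [5, section 5]. The tensors ex1 and ex4 have overlap $1$, and the other five have overlap at least $2$. Thus the gap is infinite for all seven supports on the sphere. On the simplex it drops to $1$ for ex1 and ex4.

### 2.4. Dense relaxations with redundant constraints

Let $\mathbf g$ be a finite set of polynomials that are nonnegative on $K$, containing $\mathbf g_0=\{1,x_1,\dots,x_n\}$. Let $C_T(\mathbf g)$ consist of the $f\in\mathbb R[\mathbf x]_{2T}$ that agree on $K$ with some
$$\sum_{g\in\mathbf g}g\sigma_g,\qquad \sigma_g\text{ SOS},\quad \deg(g\sigma_g)\le2T.$$
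Put $\Omega_T(\mathbf g)=C_T(\mathbf g)^*$. This strengthens the dense relaxation: $\Omega_T(\mathbf g)\subseteq\Omega_T$.

**Lemma 2.4.** *If $f\in\mathbb R[\mathbf x]_{2T}\setminus C_T(\mathbf g)$, then $\mathbf z(f)<0$ for some $\mathbf z\in\Omega_T(\mathbf g)$.*

*Proof.* It suffices to show that $C_T(\mathbf g)$ is closed. The functions $\sqrt g\,q$ on $K$ with $\deg(gq^2)\le2T$ form a finite-dimensional space $E_g$. On $K$, each $g\sigma_g$ is a sum of $\dim E_g$ squares of elements of $E_g$. Along a convergent sequence in $C_T(\mathbf g)$, these elements are uniformly bounded on $K$. Hence they converge along a subsequence, and their limits represent the limit polynomial. ∎

**Lemma 2.5.** *Let $T\ge t$, $U\subseteq[n]$ and $f\in\mathbb R[\mathbf x(U)]_{2t}$. Suppose that $f|_J\in Q_t(J)$ for every clique $J\subseteq U$. Suppose also that there is no identity*
$$f=\sigma_0+\sum_{j\in U}x_j\sigma_j\quad\text{on }K\cap\mathbb R^U\tag{2.1}$$
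*with SOS $\sigma_0,\sigma_j$ and all terms of degree at most $2T$. Then $\delta_t(G)>T-t$.*

*Proof.* Apply Lemma 2.4 to the multi-hypergraph induced on $U$, and compose the resulting functional with $q\mapsto q|_U$. This gives $\mathbf z\in\Omega_T$ with $\mathbf z(f)<0$ that vanishes on every monomial involving a variable outside $U$.

Suppose that $\mathbf z|_{2t}$ comes from $\mathbf z_k\in Q_t(V_k)^*$, $k\in[p]$. For $i\notin U$ and $|\beta|\le t-1$, the nonnegative numbers $\mathbf z_k((x_i\mathbf x^\beta)^2|_{V_k})$ sum to zero, so each is zero. By the Cauchy–Schwarz inequality, $\mathbf z_k$ vanishes on every monomial involving a variable outside $U$. Hence $\mathbf z_k\ge0$ on $Q_t(V_k\cap U)$. This gives $\mathbf z(f)\ge0$, a contradiction. ∎

## 3. Maximal cliques sharing at most one vertex

In this section, $V$ ranges over the maximal cliques.

### 3.1. Splitting a dense moment sequence

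**Proposition 3.1.** *If $\kappa(G)=0$ and $t\ge2$, then $\Omega_t=\Omega_t^{isp}$ for both normalizations.*

*Proof.* Let $\mathbf z\in\Omega_t$. For $q\in\mathbb R[\mathbf x(V)]_{2t}$, the polynomial $q^\circ=q+q(0)h|_V$ has no constant term. Define $\mathbf z_V(q)=\mathbf z(q^\circ)$. Since the maximal cliques are disjoint,
$$\mathbf z_V(q\,h|_V)=\mathbf z\big((q-q(0))h|_V\big)=\mathbf z\big((q-q(0))h\big)=0$$
whenever $\deg(qh)\le2t$. Therefore $\mathbf z_V(q^2)=\mathbf z((q^\circ)^2)\ge0$ for $\deg q\le t$. Also $\mathbf z_V(x_jq^2)=\mathbf z(x_jq^2)\ge0$ for $j\in V$ and $\deg q\le t-1$. So $\mathbf z_V\in Q_t(V)^*$.

The identity $\sum_V\mathbf z_V(f|_V)=\mathbf z(f)$ is clear for nonconstant monomials $f$. For $f=1$, it follows from $\sum_V(1+h|_V)=1+h$. ∎

When cliques meet at a vertex, the mass at that vertex must be shared among them. On the simplex, the partition of unity $\sum_jx_j=1$ lets us do this for each vertex separately.

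**Theorem 3.2.** *On the simplex, let $\kappa(G)\le1$ and $t\ge1$. Then $\mathbf z|_{2t}\in\Omega_t^{isp}$ for every $\mathbf z\in\Omega_{t+1}$.*

*Proof.* The hypothesis gives the following property.

$(*)$ If $i\ne j$ lie in $V$, then every monomial that is divisible by $x_ix_j$ and involves a variable outside $V$ belongs to $I_G$.

*Step 1: sharing the mass.* For $j\in V$, let
$$c_{V,j}=\sup\{-\mathbf z(x_j(2u+u^2)):\ u\in\mathbb R[\mathbf x(V\setminus\{j\})]_t,\ u(0)=0\}\ge0 .$$
Fix $j$, and choose one such polynomial $u_V$ for each $V\ni j$. The cross terms vanish by $(*)$, so
$$0\le\mathbf z\Big(x_j\big(1+\sum_{V\ni j}u_V\big)^2\Big)=\mathbf z(x_j)+\sum_{V\ni j}\mathbf z\big(x_j(2u_V+u_V^2)\big).$$
Thus $\sum_{V\ni j}c_{V,j}\le\mathbf z(x_j)$. Choose $a_{V,j}\ge c_{V,j}$ with $\sum_{V\ni j}a_{V,j}=\mathbf z(x_j)$.

*Step 2: local functionals.* In $q\in\mathbb R[\mathbf x(V)]_{2t}$, substitute $x_j=1-\sum_{i\in V\setminus\{j\}}x_i$. Write the result as $q(\mathbf e_j)+q^{V,j}$, where $q^{V,j}$ has no constant term. Define
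$$\mathbf z_{V,j}(q)=a_{V,j}\,q(\mathbf e_j)+\mathbf z(x_jq^{V,j}).$$
This functional vanishes on multiples of $h|_V$. If $\deg q\le t$, $\beta=q(\mathbf e_j)$ and $u=q^{V,j}$, then
$$\mathbf z_{V,j}(q^2)=a_{V,j}\beta^2+\mathbf z\big(x_j(2\beta u+u^2)\big)\ge0.\tag{3.1}$$
For $\beta\ne0$ this follows from $a_{V,j}\ge c_{V,j}$, and for $\beta=0$ from $\mathbf z\in\Omega_{t+1}$.

Let $i\in V\setminus\{j\}$ and $\deg q\le2t-1$. Then $(x_iq)^{V,j}=x_i(q+q'h|_V)$ with $\deg q'\le 2t-2$. By $(*)$, we have $\mathbf z(x_ix_jq'h|_V)=\mathbf z(x_ix_jq'h)=0$. Hence, using the symmetry in $i$ and $j$,
$$\mathbf z_{V,j}(x_iq)=\mathbf z(x_ix_jq)=\mathbf z_{V,i}(x_jq).\tag{3.2}$$

*Step 3: feasibility.* Put $\mathbf z_V=\sum_{j\in V}\mathbf z_{V,j}$. It vanishes on multiples of $h|_V$, and it is nonnegative on squares by (3.1). For $i\in V$ and $\deg q\le t-1$, (3.2) gives
$$\mathbf z_V(x_iq^2)=\sum_{j\in V}\mathbf z_{V,i}(x_jq^2)=\mathbf z_{V,i}(q^2)\ge0.$$
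So $\mathbf z_V\in Q_t(V)^*$.

*Step 4: the sum.* Let $f\in\mathbb R[\mathbf x]_{2t}$, and obtain $\tilde f$ by substituting $x_j=1-\sum_{i\ne j}x_i$. A nonconstant monomial of $\tilde f$ either is supported in $V\setminus\{j\}$ for exactly one $V\ni j$, or falls into $I_G$ when multiplied by $x_j$. Therefore
$$\mathbf z(x_jf)=\mathbf z(x_j\tilde f)=\sum_{V\ni j}\mathbf z_{V,j}(f|_V).$$
Summing over $j$ gives $\mathbf z(f)=\sum_V\mathbf z_V(f|_V)$. ∎

*Remark 3.3.* Each $c_{V,j}$ is the maximum of a concave quadratic function, so the splitting can be computed by solving linear systems.

### 3.2. Lower bounds

**Proposition 3.4.** *Let $\kappa(G)=1$ and $t\ge2$. Then $\delta_t(G)\ge1$ on the simplex, and $\delta_t(G)=\infty$ on the sphere.*

*Proof.* After relabeling, two maximal cliques meet in $\{1\}$ and contain $2$ and $3$, respectively. Since $\kappa(G)=1$, the set $U=\{1,2,3\}$ is not a clique. We apply Lemma 2.5.

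*The simplex.* Take $T=t$ and
$$f=x_1^{2t-2}\big((x_1-x_2)^2+x_1x_3\big).$$
Its restriction to $\{1,2\}$ is a square, and its restriction to $\{2,3\}$ is zero. Its restriction to $\{1,3\}$ is $x_1^{2t-1}(1+h|_{\{1,3\}})$, which lies in $Q_t(\{1,3\})$.

Suppose that (2.1) holds. On the segment $\tau\mathbf e_1+(1-\tau)\mathbf e_3$, we have $0\le\sigma_0\le f=\tau^{2t-1}$. Since $\sigma_0$ is SOS, it equals $c\tau^{2t}$ there. All other terms of the identity have lower degree in $\tau$, so $c=0$.

On the segment $\tau\mathbf e_1+(1-\tau)\mathbf e_2$, we have $0\le\tau\sigma_1\le\tau^{2t-2}(2\tau-1)^2$. So $\sigma_1$ has at least $2t-1$ zeros counted with multiplicity. Its degree is at most $2t-2$, so it vanishes on the segment. Thus $1=f(\mathbf e_1)=\sigma_0(\mathbf e_1)+\sigma_1(\mathbf e_1)=0$, a contradiction.

*The sphere.* Take any $T\ge t$ and $f=x_1x_2$. Its restrictions to $\{1,3\}$ and $\{2,3\}$ are zero. Modulo $x_1^2+x_2^2-1$,
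$$2x_1x_2\equiv(x_1+x_2-1)^2+x_1\big((1-x_1)^2+x_2^2\big)+x_2\big((1-x_2)^2+x_1^2\big),$$
so $f\in Q_2(\{1,2\})$.

Suppose that (2.1) holds. Then $\sigma_0$ and $\sigma_1$ vanish on the arc from $\mathbf e_1$ to $\mathbf e_3$. Hence they vanish on the whole circle, and in particular at $-\mathbf e_1$. The identity also extends to the circle $(-\cos\tau,\sin\tau,0)$. Differentiating at $\tau=0$ gives $-1=\sigma_2(-\mathbf e_1)$, a contradiction. ∎

## 4. Maximal cliques sharing two vertices

The last obstruction sits at the point $-\mathbf e_1\notin K$, and it disappears on the simplex. For $\kappa(G)\ge2$, we find an obstruction inside $K$. It is present for both normalizations and survives all redundant constraints.

### 4.1. Rescaling near a shared face

**Lemma 4.1.** *Let $\kappa(G)\ge2$. After relabeling, there is a set $S\supseteq\{1,2\}$ with $3,4\notin S$ such that $S\cup\{3\}$ and $S\cup\{4\}$ are cliques, but $U=S\cup\{3,4\}$ is not. If $m=3$, one can take $S=\{1,2\}$.*

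*Proof.* Let distinct maximal cliques $V,W$ both contain $i\ne j$. As $V\cup W$ is not a clique, there is a minimal $Z\subseteq(V\cup W)\setminus\{i,j\}$ for which $Z\cup\{i,j\}$ is not a clique. Then $|Z|\ge2$. Call two of its elements $3$ and $4$, and let $S$ be the rest of $Z\cup\{i,j\}$.

If $m=3$, then $Z\cup\{i,j\}$ contains a non-clique with at most three elements, and this non-clique contains $Z$ by minimality. Either $|Z|=2$ and we are done, or $Z=\{3,4,c\}$ is not a clique and $S=\{i,c\}$ works. ∎

Let $H$ be $\mathbb R$ or $[0,\infty)$. Let $\mathbf v_0\ne0$ and $\mathbf v_1$ be vectors in $\mathbb R^S$ such that $\mathbf v_0+s\mathbf v_1\ge0$ for all $s\in H$ near $0$. For $\mathbf y=(s,y_1,y_2)$, put
$$\mathbf v(\mathbf y)=\mathbf v_0+s\mathbf v_1+y_1\mathbf e_3+y_2\mathbf e_4,\qquad Y=\{\mathbf y:\ s\in H,\ y_1,y_2\ge0,\ y_1y_2=0\}.$$
The set $Y$ consists of two sheets joined along the *spine* $y_1=y_2=0$.

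**Lemma 4.2.** *Fix $\mathbf g$, $T$ and integers $d,l\ge0$. There is an integer $N\ge1$ with the following property, where $\Lambda_\varepsilon\mathbf y=(\varepsilon s,\varepsilon^Ny_1,\varepsilon^Ny_2)$. Let $\varphi\in\mathbb R[\mathbf y]$, and suppose that for every small $\varepsilon>0$ there is a form $f_\varepsilon$ of degree $d$ with*
$$(\mathbf e^T\mathbf x)^lf_\varepsilon\in C_T(\mathbf g),\qquad f_\varepsilon(\mathbf v(\Lambda_\varepsilon\mathbf y))=\varphi(\mathbf y)\quad(\mathbf y\in Y).$$
*Then there are finitely many polynomials $u_i$ and integers $k_i\ge0$, all even if $H=\mathbb R$, such that*
$$\varphi\ge\sum_is^{k_i}u_i^2\ \text{ on }Y,\quad\text{with equality on the spine.}\tag{4.1}$$

*Proof.* Let $\nu=\|\mathbf v\|$ on the sphere and $\nu=\mathbf e^T\mathbf v$ on the simplex. Near $\mathbf y=0$, the functions $\nu$ and $\mathbf e^T\mathbf v$ are positive and analytic, and $\mathbf v/\nu\in K$ for $\mathbf y\in Y$. By homogeneity,
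$$f_\varepsilon(\mathbf v(\mathbf y))=\sum_i\gamma_i(\mathbf y)\,w_{i,\varepsilon}(\mathbf y)^2$$
on a fixed neighborhood of $0$ in $Y$. Here each $\gamma_i$ equals $g(\mathbf v/\nu)$ for some $g\in\mathbf g$, and each $w_{i,\varepsilon}$ lies in the finite-dimensional space of analytic functions
$$E=\{\nu^{d/2}(\mathbf e^T\mathbf v/\nu)^{-l/2}q(\mathbf v/\nu):\ q\in\mathbb R[\mathbf x]_T\}.$$
The finite list of the $\gamma_i$ can be taken independent of $\varepsilon$.

Discard the terms with $\gamma_i(s,0,0)\equiv0$. They are nonnegative and vanish on the spine. For the others, $\gamma_i(s,0,0)=c_is^{k_i}+O(s^{k_i+1})$ with $c_i>0$, and $k_i$ is even if $H=\mathbb R$. Choose $N$ larger than every $k_i$. Then, uniformly on compact sets,
$$\varepsilon^{-k_i}\gamma_i\circ\Lambda_\varepsilon\to c_is^{k_i}.$$
Put $u_{i,\varepsilon}=\varepsilon^{k_i/2}w_{i,\varepsilon}\circ\Lambda_\varepsilon$. On any compact subset of $Y$, for small $\varepsilon$,
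$$\varphi\ge\sum_i(\varepsilon^{-k_i}\gamma_i\circ\Lambda_\varepsilon)\,u_{i,\varepsilon}^2,\quad\text{with equality on the spine.}\tag{4.2}$$
In particular, the $u_{i,\varepsilon}$ stay bounded on $B=\{\mathbf y\in Y:1\le s\le2,\ y_1+y_2\le1\}$.

It remains to find polynomial limits. Delete all monomials divisible by $y_1y_2$ from the Taylor series of the elements of $E$. This does not change their values on $Y$ near $0$. Give $s,y_1,y_2$ the weights $1,N,N$. By Gaussian elimination, as in [2], the resulting space has a basis $b_1,\dots,b_r$ whose lowest-weight parts $b_1^*,\dots,b_r^*$ are linearly independent. If $b_j^*$ has weight $d_j$, then
$$\varepsilon^{-d_j}b_j\circ\Lambda_\varepsilon\to b_j^*$$
uniformly on compact sets.

No monomial of any $b_j^*$ is divisible by $y_1y_2$, so the $b_j^*$ are independent as functions on $B$. Hence the coefficients of $u_{i,\varepsilon}$ in the basis $\varepsilon^{-d_j}b_j\circ\Lambda_\varepsilon$ stay bounded. Along a sequence $\varepsilon\to0$, every $u_{i,\varepsilon}$ therefore converges on $Y$ to a polynomial. Passing to the limit in (4.2) and absorbing the $c_i$ gives (4.1). ∎

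### 4.2. Two certificates that cannot be glued

Define the cubic
$$\varphi_3=(1+s-y_1)^2+s(y_2^2-4y_2).$$
It equals $(1+s-y_1)^2$ when $y_2=0$, and $(1-s)^2+s(2-y_2)^2$ when $y_1=0$.

Define the quartic
$$\varphi_4=q_0^2+q_1^2+q_2^2-(s^2+1)^2,$$
where
$$q_0=s^2+(y_1-2)^2-3,\qquad q_1=s^2-(1-2y_2)(1-5y_2),\qquad q_2=2s(1-y_2).$$
Since $(s^2-1)^2+(2s)^2=(s^2+1)^2$, it equals $q_0^2$ when $y_2=0$, and $q_1^2+q_2^2$ when $y_1=0$.

In both cases, the two sheets force different certificates on the spine.

**Lemma 4.3.** *The conclusion of Lemma 4.2 fails for $\varphi_3$ with $H=[0,\infty)$, and for $\varphi_4$ with $H=\mathbb R$.*

*Proof.* We show that every term in (4.1) vanishes on the spine, contrary to $\varphi_3(0)=\varphi_4(0)=1$. After absorbing even powers of $s$, each term is $u^2$ or $su^2$. The degree bounds below follow by comparing growth along rays in a sheet.

Suppose that $su^2\le\varphi_3$ on $Y$. Then $u(s,y_1,0)$ is constant. It vanishes where $y_1=1+s$ and $s>0$, so it is zero.

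Suppose that $u^2\le\varphi_3$ on $Y$. Then $u$ is affine on each sheet. It vanishes on the same half-line, so $u(s,y_1,0)=c(1+s-y_1)$ and $u(s,0,y_2)=c(1+s)+\beta y_2$. From $\varphi_3(0,0,y_2)=1$ we get $\beta=0$. From $\varphi_3(1,0,2)=0$ we get $c=0$.

For $\varphi_4$, only terms $u^2$ occur, and $u$ has degree at most two on each sheet. The circle $q_0=0$ lies in the half-plane $y_1>0$, so $u(s,y_1,0)=cq_0$. Hence
$$u(s,0,y_2)=c(s^2+1)+y_2(\alpha+\beta s+\gamma y_2).$$
This must vanish at the common zeros of $q_1$ and $q_2$, which are
$$(s,y_2)=(0,\tfrac12),\quad(0,\tfrac15),\quad(2,1),\quad(-2,1).$$
The first two give $\alpha=-7c$ and $\gamma=10c$. The last two then give $8c\pm2\beta=0$. So $c=0$. ∎

### 4.3. Separation from every dense relaxation

Let $t_0=\lceil m/2\rceil$, the first level at which $\pi$ is defined.

**Theorem 4.4.** *Let $\kappa(G)\ge2$. For both normalizations, the following hold.*

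1. *$\delta_t(G)=\infty$ for all $t\ge2$.*
2. *Let $m\ge3$. For every $\mathbf g$ as in subsection 2.4 and every $T\ge t_0$, there is a nonnegative tensor $\mathcal A$ with support exactly $G$ such that*
$$\mathcal A\in\pi(\Omega_T(\mathbf g)),\qquad\mathcal A\notin\pi(\Omega_{t_0}^{isp}).$$

*Proof.* Take $S$ and $U$ from Lemma 4.1. Every clique misses a vertex of $U$. We therefore construct forms in $\mathbf x(U)$ that have a certificate on every coordinate hyperplane of $\mathbb R^U$. Let $N\ge1$ and $0<\varepsilon<1/2$ be arbitrary for now.

*The cubic, for $m=3$.* Here $S=\{1,2\}$. Take $\mathbf v_0=\mathbf e_1$, $\mathbf v_1=\mathbf e_2$ and $H=[0,\infty)$. The homogenization of $\varphi_3$ is
$$\Phi_3(r,s,y_1,y_2)=r(r+s-y_1)^2+s(y_2^2-4ry_2).$$
Its restrictions to $r=0$, $s=0$, $y_1=0$ and $y_2=0$ are, respectively,
$$sy_2^2,\qquad r(r-y_1)^2,\qquad r(r-s)^2+s(2r-y_2)^2,\qquad r(r+s-y_1)^2.$$
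Put $f_\varepsilon=\Phi_3(x_1,x_2/\varepsilon,x_3/\varepsilon^N,x_4/\varepsilon^N)$. Then $f_\varepsilon|_{V_k}\in Q_2(V_k)$ for every $k$, and $f_\varepsilon(\mathbf v(\Lambda_\varepsilon\mathbf y))=\varphi_3(\mathbf y)$.

*The quartic, for any $m$.* Take $\mathbf v_0=\frac12\sum_{i\in S}\mathbf e_i$, $\mathbf v_1=\mathbf e_1-\mathbf v_0$ and $H=\mathbb R$. On $\mathbb R^S$, use the coordinates
$$r=x_1+x_2,\qquad s=x_1-x_2,\qquad\mathbf w=(x_i-x_2)_{i\in S\setminus\{1,2\}}.$$
Let $\Phi_4(r,s,y_1,y_2)$ be the homogenization of $\varphi_4$, and put
$$f_\varepsilon=\Phi_4\Big(r,\frac s\varepsilon,\frac{x_3}{\varepsilon^N},\frac{x_4}{\varepsilon^N}\Big)+Mx_3^2x_4^2+M'\|\mathbf w\|^2\big(r^2+x_3^2+x_4^2+\|\mathbf w\|^2\big).$$
For all $M,M'>0$, we have $f_\varepsilon(\mathbf v(\Lambda_\varepsilon\mathbf y))=\varphi_4(\mathbf y)$ on $Y$, and $f_\varepsilon$ is SOS on $x_3=0$ and on $x_4=0$. We claim that for suitable $M,M'$ it is also SOS on $x_i=0$ for every $i\in S$.

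On such a hyperplane, $r,x_3,x_4,\mathbf w$ are coordinates, and $s$ equals $\pm r$ plus a linear form in $\mathbf w$. At $\mathbf w=0$, the first term of $f_\varepsilon$ becomes
$$\Psi(r,x_3,x_4)=\Phi_4(r,\pm r/\varepsilon,x_3/\varepsilon^N,x_4/\varepsilon^N).$$
The formulas for $q_0,q_1,q_2$ show that every nontrivial real zero of $\Phi_4$ with $y_1y_2=0$ satisfies $r\ne0$ and $|s|\le2|r|$. As $\varepsilon<1/2$, the form $\Psi$ is positive on $\{x_3x_4=0\}\setminus\{0\}$. By compactness, $\Psi+Mx_3^2x_4^2$ is positive definite for large $M$.

Subtract from this form a small multiple of the sum of the squares of the six quadratic monomials, and apply Hilbert's theorem. It follows that $\Psi+Mx_3^2x_4^2$ has a positive definite Gram matrix $G_0$. Every other monomial of $f_\varepsilon$ involves $\mathbf w$. Listing the quadratic monomials that involve $\mathbf w$ last, we obtain for $f_\varepsilon$ on the hyperplane a Gram matrix
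$$\begin{pmatrix}G_0&G_1\\G_1^T&G_2+M'\Delta\end{pmatrix},$$
where $\Delta$ is diagonal and positive definite. This matrix is positive definite for large $M'$, which proves the claim. Thus $f_\varepsilon|_{V_k}$ is SOS for every $k$.

*Proof of 1.* Let $T\ge t$. Use the quartic, with $N$ given by Lemma 4.2 for $\mathbf g_0$, $d=4$ and $l=0$. By Lemma 4.3, $f_\varepsilon\notin C_T(\mathbf g_0)$ for some $\varepsilon$. Lemma 2.4 gives $\mathbf z\in\Omega_T$ with $\mathbf z(f_\varepsilon)<0$. Hence $\mathbf z|_{2t}\notin\Omega_t^{isp}$.

*Proof of 2.* Enlarge $\mathbf g$ so that it contains all monomials of degree $m$. If $m=3$, use the cubic and $l=0$. If $m\ge4$, use the quartic and $l=m-4$. In both cases, $f=(\mathbf e^T\mathbf x)^lf_\varepsilon$ is a form of degree $m$ with $f|_{V_k}\in Q_{t_0}(V_k)$ for every $k$.

Take $N$ from Lemma 4.2. As above, for some $\varepsilon$ there is $\mathbf z\in\Omega_T(\mathbf g)$ with $\mathbf z(f)<0$. The tensor $\pi(\mathbf z)$ is nonnegative and vanishes off the edges of $G$. For each $k$, add to $\mathbf z$ a small positive multiple of the evaluation at a point of $K$ with support $V_k$. Then $\mathcal A=\pi(\mathbf z)$ has support exactly $G$, and still $\mathbf z(f)<0$.

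The number $\mathbf z(f)$ depends only on $\mathcal A$, and every element of $\Omega_{t_0}^{isp}$ is nonnegative on $f$. So $\mathcal A\notin\pi(\Omega_{t_0}^{isp})$. ∎

Theorem 2.2 now follows from Propositions 3.1 and 3.4 and Theorems 3.2 and 4.4.

*Remark 4.5.* The tensor in part 2 must depend on $T$, because the dense hierarchy eventually rejects each fixed tensor that is not completely positive [3, 7].

## 5. Finite convergence

An infinite level gap still allows the possibility that the dense hierarchy catches up on each fixed instance. We now rule this out. Let $CP(G)$ be the convex cone generated by $\{\mathbf v^{\otimes m}:\mathbf v\in K\}$. A form of degree $m$ that vanishes on $K$ lies in $I_G$. Hence $CP(G)$ spans the space of symmetric tensors that vanish off the edges of $G$.

**Theorem 5.1.**

1. *Let $\kappa(G)=0$ on the sphere, or $\kappa(G)\le1$ on the simplex. For every $\mathcal A$ and $F$ and every $t\ge 2$, if $\xi_t^{isp}=val$, then $\xi_{t+1}=val$.*
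2. *In all other cases, for every $\mathcal A$ in the relative interior of $CP(G)$, there is a polynomial $F$ such that $\xi_t^{isp}=val$ for all large $t$, while $\xi_t<val$ at every level.*

*Proof.* Part 1 follows from Theorem 2.2. For part 2, choose distinct maximal cliques $V,W$ that, after relabeling, both contain the set $D$ below.

* On the sphere, let $D=\{1\}$, $\mathbf p=-\mathbf e_1$ and $\theta=1-x_1$.
* On the simplex, let $D=\{1,2\}$, $\mathbf p=2\mathbf e_1-\mathbf e_2$ and $\theta=1$.

In both cases $h(\mathbf p)=0$, $\mathbf p\notin K$ and $\theta(\mathbf p)>0$. Fix $a\in V\setminus W$. Let $\Pi$ be the plane spanned by $\mathbf p$ and $\sum_{i\in W}\mathbf e_i$, and let the quadratic form $\rho$ be the squared distance to $\Pi$. For large $M$, put
$$f=M\rho-\theta\,x_a\prod_{i\in D}x_i^2.$$

*Step 1: $f|_{V_k}\in Q_t(V_k)$ for all $k$ and large $t$.* If $V_k\not\supseteq D\cup\{a\}$, then $f|_{V_k}=M\rho|_{V_k}$ is SOS. Otherwise $V_k$ misses a vertex of $W\setminus D$, by maximality of $W$. Hence $\Pi\cap\mathbb R^{V_k}=\mathbb R\mathbf p$.

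On the simplex, $\rho$ is then positive on $K\cap\mathbb R^{V_k}$. So is $f$ for large $M$, and Putinar's theorem applies. On the sphere, $\sigma=\rho|_{V_k}-c\sum_{j\in V_k\setminus\{1\}}x_j^2$ is SOS for some $c>0$. Modulo $h|_{V_k}$,
$$f|_{V_k}\equiv M\sigma+\tfrac12\|\mathbf x(V_k)-\mathbf e_1\|^2\big(Mc(1+x_1)-x_ax_1^2\big).$$
For large $M$, Putinar's theorem applies to the last factor.

*Step 2: the objective.* Choose points of $K$ whose $m$th tensor powers span the linear hull of $CP(G)$. Subtracting a small multiple of the sum of these powers from $\mathcal A$ leaves a tensor in $CP(G)$. So we can write
$$\mathcal A=\sum_j\lambda_j\mathbf u_j^{\otimes m},\qquad\lambda_j>0,\quad\mathbf u_j\in K,$$
where the $\mathbf u_j^{\otimes m}$ span that hull. Put $\psi=\prod_j\|\mathbf x-\mathbf u_j\|^2$ and $F=\psi f$. Step 1 and $F(\mathbf u_j)=0$ give $0\le\xi_t^{isp}\le val\le0$ for large $t$.

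*Step 3: $F$ has no dense certificate.* Suppose that $F=\sigma_0+\sum_jx_j\sigma_j$ on $K$, with SOS $\sigma_0,\sigma_j$. The set $\Gamma=\Pi\cap\{h=0\}$ is a circle or a line through $\mathbf p$. It contains an arc of points of $K$ with support $W$, and $F=0$ on this arc. Hence $\sigma_0$ and all $\sigma_j$ with $j\in W$ vanish on $\Gamma$, and in particular at $\mathbf p$.

The identity extends to $\{h=0\}\cap\mathbb R^{D\cup\{a\}}$. Differentiate it at $\mathbf p$ along a curve in this set parametrized by $x_a$. We get
$$-\psi(\mathbf p)\theta(\mathbf p)\prod_{i\in D}p_i^2=\sigma_a(\mathbf p).$$
The left side is negative, a contradiction.

*Step 4: the dense bound is strict.* At each level $t$, Lemma 2.4 gives $\mathbf z\in\Omega_t$ with $\mathbf z(F)<0$. Write $\pi(\mathbf z)=\sum_jc_j\mathbf u_j^{\otimes m}$. For small $\eta>0$, the functional
$$q\mapsto\eta\,\mathbf z(q)+\sum_j(\lambda_j-\eta c_j)\,q(\mathbf u_j)$$
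lies in $\Omega_t$ and has tensor $\mathcal A$. Its value at $F$ is $\eta\,\mathbf z(F)<0$. Thus $\xi_t<0=val$. ∎

*Remark 5.2.* On the simplex, and on the sphere for even $m$, the objective can be taken to be a square. Indeed, Steps 2–4 also apply to $F+F^2$. In these cases $\mathcal A$ determines $\mathbf z(1)$, so passing to $(F+\frac12)^2$ shifts all values by the same constant. The objective is specially constructed, and the theorem makes no claim about randomly generated objectives.

## 6. Conclusions

We have determined, for every support multi-hypergraph, how many dense levels are needed to recover an ideal-sparse relaxation. On the simplex, ideal-sparsity saves at most one level if the maximal cliques pairwise share at most one vertex. Otherwise no dense level can replace it, even with redundant constraints. On the sphere, a single shared vertex already makes the level gap infinite. The same conditions decide whether finite convergence of the two hierarchies is equivalent.

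Two questions remain. First, Theorem 2.2 covers matrices, but part 2 of Theorem 4.4 needs $m\ge3$. For which graphs does some dense relaxation reject every matrix that the first ideal-sparse level rejects? Second, Lemma 4.2 is not quantitative. It would be useful to know how fast the dense level needed to certify $f_\varepsilon$ grows as $\varepsilon\to0$.
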